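# Minimax Weights for Spline-based Multilevel Models with Unequal Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-step multilevel analysis smooths group estimates by a weighted spline, customarily with inverse-variance weights. This paper determines when some choice of weights makes the spline minimax. The estimates are Gaussian with known variances, the trend lies in the Sobolev ball defined by the spline penalty, and squared error is integrated against a finite measure. On the line, we construct weights that make the spline minimax for every design, variance pattern and measure, up to a constant depending only on its order. In higher dimensions this remains possible for Lebesgue measure, but non-random weights cannot achieve it for all measures. For the cubic spline with $J$ equally spaced groups and Lebesgue measure, inverse-variance weights lose a worst-case factor of exact order $\min(\kappa^{1/2},J^{4/9})$, where $\kappa$ bounds the ratio of the variances. Where our weights apply, we also determine the price of not knowing the radius of the ball.

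KEY WORDS: adaptive estimation, covariate shift, heteroscedasticity, linear smoother, minimax risk, smoothing spline, thin plate spline.

## 1 Introduction

Data merged from several sources are rarely balanced. Some periods or regions contribute thousands of records and others almost none. A convenient analysis reduces each group to an estimate and its variance, and then smooths the estimates across groups.

Hwang et al. (n.d.) develop this approach for a multilevel model with a smooth latent trend. Their EM algorithm leads to a smoothing spline with weights proportional to $1/(\sigma^2+V_j)$, where $V_j$ is the sampling variance in group $j$ and $\sigma^2$ is the variance between groups. They obtain the squared-error rate $J^{-4/5}$ for $J$ groups when $\max_jV_j/\sigma^2\to0$. Under that condition the weights are asymptotically equal, so the unbalanced case that motivates weighting is left open.

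In that case a weight has two roles. It decides how a group is pooled with its neighbors, and it sets the local bandwidth (Silverman, 1984). It is not clear that one number per group can do both well. We show that on the line it can, with no condition on the design, the variances or the measure defining the loss. The right weight is the inverse variance multiplied by a local eigenvalue. We also show that this statement fails in every higher dimension, although it survives there for the ordinary $L_2$ loss. Finally, for the cubic spline on an equally spaced design with $L_2$ loss, we find the exact order of the worst-case loss from inverse-variance weights. The results are non-asymptotic. They concern Gaussian group estimates with known variances and the Sobolev ball associated with the penalty.

Earlier optimality results cover particular losses or regular designs. Speckman (1985) found the linear minimax estimator for equal variances and loss at the design points. Li (1982) showed that the spline is linear minimax for a single linear functional. Efromovich and Pinsker (1996) obtained sharp asymptotics for regular design densities and variance functions. Under covariate shift, Ma et al. (2023) studied kernel ridge regression, unweighted and with truncated likelihood-ratio weights, and Pathak et al. (2022) bounded the risk over Hölder classes by ratios of masses of small balls. Their optimality statements concern the worst case in a family of shifts.

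For an individual problem with an ellipsoidal constraint, a nearly minimax linear estimator can be found by optimizing over a full matrix (Juditsky and Nemirovski, 2018; Pathak et al., 2024). Thus the near-optimality of *some* linear estimator is known. The question here is whether diagonal weights suffice, with the penalty unchanged.

The proofs borrow adaptive partitions from Birman and Solomyak (1967), the IMS localization device from the theory of Schrödinger operators (Cycon et al., 1987), and Caccioppoli's inequality. The lower bounds use the methods of Assouad (1983) and Brown and Low (1996), and the tuning rule follows Lepski (1990).

Section 2 defines the model and the weights, and Section 3 states their properties. Section 4 compares them with existing weighting rules. Section 5 gives two applications, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Model and Methodology

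### 2.1 Multilevel Model

Group $j$ has location $z_j\in[0,1]^d$ and parameter $\beta_j=\mu(z_j)+\xi_j$, with $\xi_j\sim N(0,\sigma^2)$. Its first-stage estimate satisfies $\hat\beta_j\mid\beta_j\sim N(\beta_j,V_j)$. Groups are independent, so

$$\hat\beta_j=\mu(z_j)+\varepsilon_j,\qquad \varepsilon_j\sim N(0,v_j),\qquad v_j=\sigma^2+V_j>0,\qquad j=1,\dots,J. \tag{1}$$

The $z_j$ and $v_j$ are known and otherwise arbitrary.

Fix an integer $m>d/2$. Let $K[f]=\int_{\mathbb R^d}|D^mf|^2$, and let $\mathcal W$ be the space of continuous functions with $K[f]<\infty$. For $d=1$, integrating over $[0,1]$ instead gives the same problem. For a measure $\tau$, write $\tau[f]=\int f^2d\tau$. A subscript, as in $K_I$ or $\tau_I$, restricts the integral to $I$. The *precision measure* is $\nu=\sum_jv_j^{-1}\delta_{z_j}$.

The loss is specified by a finite nonzero measure $Q$ on $[0,1]^d$, and the minimax risk is

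$$\mathcal R(R)=\inf_{\tilde\mu}\ \sup_{K[\mu]\le R^2}E\,Q[\tilde\mu-\mu],$$

where the infimum is over all estimators. We call the inner supremum the *maximal risk*. Lebesgue measure gives integrated squared error, and $Q=J^{-1}\sum_j\delta_{z_j}$ gives mean squared error over the groups.

### 2.2 Estimation

For weights $w_j\ge0$ and a penalty $\lambda>0$, the weighted spline minimizes

$$\sum_{j=1}^Jw_j\{\hat\beta_j-f(z_j)\}^2+\lambda K[f],\qquad f\in\mathcal W. \tag{2}$$

It is a natural spline for $d=1$ and a thin plate spline otherwise (Wahba, 1990). If the minimizer is not unique, take any version that is linear in the data.

The weights are built in two steps. First, we partition $[0,1]^d$ into *cells* and cover it by overlapping *patches*, using only $Q$ and $\lambda$. Let $B$ be a constant depending only on $m$ and $d$, specified in Appendix A.2.

On the line, define for an interval $I$ of length $|I|$

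$$\Gamma_\tau(I)=|I|\,\min\{\tau_I[p]:\ p\text{ is a monic polynomial of degree }m-1\}.$$

Put $t_0=0$. Let $t_k$ be the smallest $t\in(t_{k-1},1]$ with $\Gamma_Q([t_{k-1},t])\ge B\lambda$, and stop at $t_N$ when there is no further such point. The cells are $[t_{k-1},t_k)$, $1\le k\le N$, and $[t_N,1]$. The patches are $(t_{k-1},t_{k+1})$, $0\le k\le N$, with $t_{-1}=-\infty$ and $t_{N+1}=\infty$.

For Lebesgue measure in dimension $d\ge2$ and $B\lambda\le1$, put $h=1/\lfloor(B\lambda)^{-1/(2m)}\rfloor$. The cells are the grid cubes of side $h$, and the patches are the open cubes of side $2h$ centered at the grid vertices. If $B\lambda>1$, use the single cell $[0,1]^d$, with $h=1$, and the single patch $\mathbb R^d$.

Second, for each patch $U$ let $\alpha_U\in[0,\infty]$ be the smallest $\alpha$ such that

$$Q[f]\le\alpha\,\nu[f]+\lambda K[f]\quad\text{for all }f\in\mathcal W\text{ vanishing outside }U, \tag{3}$$

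with $\alpha_U=\infty$ if no finite value works. This is a local generalized eigenvalue. Put $A(\lambda)=\sum_U\alpha_U$ and $\bar\alpha(\lambda)=\max_U\alpha_U$. When $A(\lambda)<\infty$, let $\hat\mu_\lambda$ be the spline (2) with

$$w_j=a_I/v_j\quad\text{for }z_j\text{ in cell }I,\qquad a_I=\max\{\alpha_U:U\cap I\ne\emptyset\}. \tag{4}$$

Groups within a cell are pooled by inverse variance. The factor $a_I$ acts as a density ratio $dQ/d\nu$, but it is meaningful even when the two measures are mutually singular.

To select $\lambda$ from the data, fix a baseline risk $r_0>\inf_\lambda A(\lambda)$ and an arbitrarily large bound $\bar R$ on the radius. For $k\ge0$ let

$$r_k=2^kr_0,\qquad \Lambda_k=\{\lambda>0:A(\lambda)+k\bar\alpha(\lambda)\le r_k\},$$

and choose $\lambda_k\in\Lambda_k$ with $\lambda_k\le\inf\Lambda_k+r_0/\bar R^2$. With a large constant $B'=B'(m,d)$, define

$$\hat k=\min\{k:Q[\hat\mu_{\lambda_k}-\hat\mu_{\lambda_l}]\le4B'r_l\text{ for all }l>k\},\qquad \hat\mu^*=\hat\mu_{\lambda_{\hat k}}. \tag{5}$$

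## 3 Theoretical properties

Throughout, $c$ and $C$ are positive constants depending only on $m$ and $d$, as are the constants in $\asymp$ unless stated otherwise. We consider two settings.

(A1) $d=1$ and $Q$ is arbitrary.

(A2) $d\ge2$ and $Q$ is Lebesgue measure on $[0,1]^d$.

Neither setting restricts the number of groups, their locations or their variances.

**Theorem 1.** *Suppose that (A1) or (A2) holds, and let $R>0$. Whenever $A(\lambda)<\infty$,*

$$\sup_{K[\mu]\le R^2}E\,Q[\hat\mu_\lambda-\mu]\le C\{\lambda R^2+A(\lambda)\}.$$

*Moreover,*

$$\mathcal R(R)\asymp\inf_{\lambda>0}\{\lambda R^2+A(\lambda)\}.$$

*In particular, if $\mathcal R(R)$ is finite, then for a suitable $\lambda$ the spline with weights (4) has maximal risk at most $C\mathcal R(R)$.*

The upper bound needs only centered, uncorrelated errors with variances at most $v_j$. If the working variances are all within a factor $L$ of the true ones, it increases by at most $L^2$. Hence $\sigma^2$ is needed only up to a constant factor.

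The restriction on $Q$ in (A2) cannot be dropped, whatever construction of the weights is used.

**Theorem 2.** *Let $d\ge2$ and $m>d/2$. For every $L$ there are a design, variances, a finitely supported $Q$ and a radius $R$, with $0<\mathcal R(R)<\infty$, such that every spline (2) with non-random weights and penalty has maximal risk at least $L\,\mathcal R(R)$.*

Thus non-random weights make the spline minimax up to a constant, for all designs, variances and loss measures, if and only if $d=1$. For Lebesgue measure on the line, the eigenvalues can be replaced by a closed form.

**Corollary 1.** *Let $d=1$ and let $Q$ be Lebesgue measure. Divide $[0,1]$ into cells of length $h\in\{1,1/2,1/3,\dots\}$, and put $a_I=h^{2m}/\Gamma_\nu(I)$. Then*

$$\mathcal R(R)\asymp\min_h\Big\{R^2h^{2m}+\sum_Ia_I\Big\}.$$

*When this is finite, the spline with weights $a_I/v_j$ and penalty $h^{2m}$ attains it up to a constant at the minimizing $h$.*

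For the cubic spline,

$$a_I=h^3\Big/\sum_{z_j\in I}\frac{(z_j-\bar z_I)^2}{\sigma^2+V_j},$$

where $\bar z_I$ is the precision-weighted mean location in the cell. For fixed $R$, the rate $J^{-4/5}$ is therefore attainable exactly when $\sum_Ia_I=O(J^{-4/5})$ for some $h=O(J^{-1/5})$.

When $R$ is unknown, the relevant quantity is

$$\mathcal R^*(R)=\inf_{\lambda>0}\big[\lambda R^2+A(\lambda)+\bar\alpha(\lambda)\log_+\{\bar\alpha(\lambda)/r_0\}\big].$$

**Theorem 3.** *Suppose that (A1) or (A2) holds, and let $r_0>\inf_\lambda A(\lambda)$.*

*(a) The estimator (5) has risk at most $Cr_0$ at $\mu=0$, and maximal risk at most $C\{r_0+\mathcal R^*(R)\}$ for every $R\le\bar R$.*

*(b) Any estimator with risk at most $Lr_0$ at $\mu=0$, where $L\ge1$, has maximal risk at least $c\,\mathcal R^*(R)/L$ for every $R>0$.*

With $r_0=2\inf_\lambda A(\lambda)$ we have $r_0\le2\mathcal R^*(R)$, so the two bounds match.

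## 4 Comparison

We compare the proposed weights with two families of rules.

*Inverse variance:* $w_j=1/v_j$. This is the estimator of Hwang et al. with known $\sigma^2$.

*Variance-based:* any weights, possibly data-dependent, that are equal for groups of equal variance. This family contains the unweighted spline and the estimator of Hwang et al. with estimated $\sigma^2$.

In both families the penalty may be chosen from the data, for instance by generalized cross-validation.

**Theorem 4.** *Let $d=1$, $m=2$, $J\ge2$ and $z_j=(j-1/2)/J$, and let $Q$ be Lebesgue measure. Fix $\kappa\ge1$ and consider variances with $\max_jv_j/\min_jv_j\le\kappa$.*

*(a) For all such variances and all $R>0$, some inverse-variance spline has maximal risk at most $C\min(\kappa^{1/2},J^{4/9})\,\mathcal R(R)$.*

*(b) For some such variances and some $R$, every inverse-variance spline has maximal risk at least $c\min(\kappa^{1/2},J^{4/9})\,\mathcal R(R)$.*

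*(c) For some such variances and some $R$, every variance-based spline has maximal risk at least $c\min(\kappa^{1/3},J^{4/13})\,\mathcal R(R)$.*

In the unfavorable patterns, precise and noisy groups alternate over most of the interval, while one short stretch has only noisy groups. The noisy groups should be ignored where they have precise neighbors and used where they do not. The loss also occurs with a fixed radius and with variances bounded away from zero.

**Corollary 2.** *In the setting of Theorem 4, let $R=1$ and $J=n^5$ with $n$ a large integer. There are variances $v_j\ge1$ for which the spline of Corollary 1 has maximal risk at most $CJ^{-4/5}$, while every variance-based spline has maximal risk at least $cJ^{-48/65}$.*

## 5 Application

Consider a platform whose coverage grows over the study period. Take equally spaced groups, $m=2$, Lebesgue measure, $R=\sigma^2=1$ and $V_j=z_j^{-\gamma}$ with $\gamma\ge0$. For $Jh\ge4$, the $k$th cell has $a_I\asymp(kh)^{-\gamma}/J$. Corollary 1 gives, with constants depending on $\gamma$,

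$$\mathcal R(1)\asymp\begin{cases}J^{-4/5},&\gamma<1,\\ (\log J/J)^{4/5},&\gamma=1,\\ J^{-4/(4+\gamma)},&\gamma>1.\end{cases}$$

Transitions of this kind are known for vanishing design densities (Antoniadis et al., 2014). Here all three rates are attained by an ordinary cubic spline with closed-form weights.

Theorem 1 also applies to covariate shift on the line. Let the $z_j$ be the training covariates and $Q$ the known test distribution. Conditionally on the training covariates, the reweighted spline is minimax up to a constant for that particular sample and test distribution. No likelihood ratio needs to exist.

## 6 Summary and Discussion

On the line, a change of weights is enough to make the two-step spline minimax up to a constant, however unbalanced the groups are. The weight of a group must depend on its neighbors as well as on its own variance. In higher dimensions, reweighting suffices for integrated squared error but not for every loss measure.

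The constants have not been optimized. The results take the first-stage model (1) as given, so they do not address bias in the group estimates or dependence between an estimate and its reported variance. Theorem 3 adapts to the radius, but not to the order $m$ or to a completely unknown $\sigma^2$.

## Appendix

We use the standard Sobolev embedding, trace, interpolation and polynomial approximation inequalities on cubes (Adams and Fournier, 2003; Brenner and Scott, 2008).

### A.1 Preliminary lemmas

Let $Sy$ be the spline (2) for data $y$, and let $Sf$ be the spline for data $y_j=f(z_j)$. Put $W=\sum_jw_j\delta_{z_j}$ and $\mathcal E[f]=W[f]+\lambda K[f]$, with associated bilinear form $\mathcal E(\cdot,\cdot)$. The normal equation is

$$\mathcal E(Sy,g)=\sum_jw_jy_jg(z_j),\qquad g\in\mathcal W. \tag{A.1}$$

Taking $g=Sy$, or $g=Sf-f$, and applying the Cauchy–Schwarz inequality gives

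$$\mathcal E[Sy]\le\sum_jw_jy_j^2,\qquad \mathcal E[Sf-f]\le\lambda K[f]. \tag{A.2}$$

For a set $I$, let $\varepsilon^I_j=\varepsilon_j1\{z_j\in I\}$ and $\mathcal U_I=\{Sy:y_j=0\text{ whenever }z_j\notin I\}$.

**Lemma 1.** *Suppose $w_jv_j\le a$ for $z_j\in I$. Let $T$ be a linear map of rank at most $r$ from $\mathcal U_I$ to a Hilbert space, with $\|Tu\|^2\le b\,\mathcal E[u]$. Then $E\|TS\varepsilon^I\|^2\le rab$.*

*Proof.* Consider the linear map from the standardized errors $(\varepsilon_j/\sqrt{v_j})$ to $TS\varepsilon^I$. It has rank at most $r$ and, by (A.2), squared operator norm at most $ab$. The expectation is at most its squared Hilbert–Schmidt norm. □

**Lemma 2.** *Let $d=1$, let $\tau$ be a finite measure, and let $I$ be an interval of length $h>0$. The minimum defining $\Gamma_\tau(I)$ is attained by a polynomial $p_I$ with all roots in $\bar I$. There is a linear map $\Pi$ into the polynomials of degree less than $m$ such that*

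$$|f(x)-\Pi f(x)|^2\le h\,p_I(x)^2K_I[f],\qquad x\in I. \tag{A.3}$$

*If $\Gamma_\tau(I)>0$, then*

$$h^{1-2m}\sup_If^2\le C\{K_I[f]+\tau_I[f]/\Gamma_\tau(I)\}. \tag{A.4}$$

*Proof.* Moving each root to the nearest point of $\bar I$ does not increase the absolute value of a monic polynomial on $I$. The first claim follows by compactness.

Let $Hf$ be the Hermite interpolant of $f$ at the $m-1$ roots of $p_I$, with $Hf=0$ if $m=1$. For $x\in I$ there is $\zeta\in\bar I$ with

$$f(x)-Hf(x)=p_I(x)f^{(m-1)}(\zeta)/(m-1)!.$$

Fix $x_0\in I$ and put $\Pi f=Hf+p_If^{(m-1)}(x_0)/(m-1)!$. Since $|f^{(m-1)}(\zeta)-f^{(m-1)}(x_0)|^2\le hK_I[f]$, we obtain (A.3).

For (A.4), rescale to $\bar I=[0,1]$. If $\rho\in\mathbb C$ has nearest point $r\in\bar I$, then for $x\in\bar I$,

$$|x-\rho|\ge\tfrac12(1+|\rho-r|)\,|x-r|\ge\tfrac12|x-r|\sup_{x'\in I}|x'-\rho|.$$

Apply this to each root of a polynomial $q$ of degree less than $m$, and add factors $x$ if its degree is below $m-1$. This gives $|q|\ge2^{1-m}|p|\sup_I|q|$ on $I$ for some monic $p$ of degree $m-1$. Hence

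$$\sup_Iq^2\le4^{m-1}\tau_I[q]/\Gamma_\tau(I).$$

Take $q=\Pi f$. By (A.3), $\tau_I[\Pi f]\le2\tau_I[f]+2\Gamma_\tau(I)K_I[f]$ and $\sup_I|f-\Pi f|^2\le K_I[f]$. This proves (A.4). □

**Lemma 3.** *Let $f_1,\dots,f_k\in\mathcal W$ vanish outside disjoint open boxes, possibly unbounded. If $\nu[f_i]\le1$ for each $i$ and $\sum_iK[f_i]\le R^2$, then $\mathcal R(R)\ge c\sum_iQ[f_i]$.*

*Proof.* Take $\mu=\sum_i\omega_if_i$ with independent uniform signs. The Bayes risk is $\sum_iQ[f_i]\,E\operatorname{Var}(\omega_i\mid\hat\beta)$. The signs are observed in independent experiments equivalent to $N(\omega_i\nu[f_i]^{1/2},1)$. Each expected posterior variance is therefore at least an absolute constant. □

### A.2 Proof of Theorem 1

Under (A1), the polynomials defining $\Gamma_Q$ may be taken to have all roots in $[0,1]$, so they are bounded by one there. The minima for two intervals thus differ by at most the $Q$-mass of their symmetric difference. Taking one-sided limits shows that $t_k$ is well defined and that

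$$\Gamma_Q([t_{k-1},t_k])\ge B\lambda\quad(1\le k\le N),\qquad \Gamma_Q(I)\le B\lambda\quad\text{for every cell }I.$$

Also $N<\infty$, because $\Gamma_Q(I)\le|I|\,Q([0,1])$. In both settings each patch meets at most $2^d$ cells, so $\sum_Ia_I\le2^dA(\lambda)$.

*Step 1: bias.* Choose smooth functions $\chi_U$, vanishing outside $U$, with $\sum_U\chi_U^2=1$ on $[0,1]^d$. On the line, let two consecutive functions equal $\cos\vartheta$ and $\sin\vartheta$ on $[t_{k-1},t_k]$, where $\vartheta$ is a rescaled copy of a fixed smooth step from $0$ to $\pi/2$. The first and last functions equal one on the outer half-lines. Under (A2), use products of compactly supported functions of this form. For a single patch take $\chi_U=1$.

There is a constant $C_1\ge1$, independent of $B$, such that

$$\sum_UK[\chi_Uf]\le C_1\{K[f]+Q[f]/(B\lambda)\}. \tag{A.5}$$

On an interval $I=[t_{k-1},t_k]$ of length $h$, Leibniz's rule and interpolation give $K_I[\chi_Uf]\le C(K_I[f]+h^{-2m}\int_If^2)$. Applying (A.4) with $\tau=Q$ and summing proves (A.5) under (A1). Under (A2), each bounded patch contains the interior of a cell. Equivalence of Sobolev norms and scaling give $K[\chi_Uf]\le C(K_U[f]+h^{-2m}Q_U[f])$, and $h^{2m}\ge B\lambda$.

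Set $B=2C_1$. Apply (3) to each $\chi_Uf$ and sum. Since $\sum_U\alpha_U\chi_U^2\le a_I$ on cell $I$,

$$Q[f]\le W[f]+C_1\lambda K[f]+\tfrac12Q[f].$$

Therefore

$$Q[f]\le B\,\mathcal E[f],\qquad f\in\mathcal W. \tag{A.6}$$

By (A.2), the squared bias $Q[S\mu-\mu]$ is at most $B\lambda R^2$. The variance is $\sum_IE\,Q[S\varepsilon^I]$, so the upper bound follows once we show

$$E\,Q[S\varepsilon^I]\le Ca_I. \tag{A.7}$$

*Step 2: variance under (A1).* For $u\in\mathcal U_I$, write

$$Q[u]\le Q_{I^c}[u]+2Q_I[\Pi u]+2Q_I[u-\Pi u],$$

with $\Pi$ from Lemma 2 for $\tau=Q$. If $I$ is a single point, let $\Pi u$ be the value there.

Suppose the derivatives of $u$ of orders $0,\dots,m-1$ vanish at both endpoints of $I$. Then $g=u1_{I^c}$ belongs to $\mathcal W$, and (A.1) gives $\mathcal E[g]=\mathcal E(u,g)=0$. By (A.6), $Q[g]=0$. Hence the map $u\mapsto u1_{I^c}$ from $\mathcal U_I$ to $L_2(Q)$ has rank at most $2m$. By Lemma 1 and (A.6), the first term at $u=S\varepsilon^I$ has expectation at most $2mBa_I$.

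The map $\Pi$ has rank at most $m$, and

$$Q_I[\Pi u]\le2Q[u]+2\Gamma_Q(I)K[u]\le4B\,\mathcal E[u].$$

So $E\,Q_I[\Pi u]\le4mBa_I$.

Finally, apply Lemma 1 to the functional in (A.3) at each $x$, and integrate with respect to $Q$. This gives $E\,Q_I[u-\Pi u]\le a_I\Gamma_Q(I)/\lambda\le Ba_I$, which proves (A.7).

*Step 3: variance under (A2).* Write $sI$ for the cube concentric with $I$ and of side $sh$. Since $h^{2m}\le4^mB\lambda$, the Sobolev inequality and (A.6) give

$$h^d\sup_{3I}f^2\le C\Big(\int_If^2+h^{2m}K[f]\Big)\le C\mathcal E[f].$$

Lemma 1, applied at each point, yields $E\int_{3I}(S\varepsilon^I)^2\le Ca_I$. This settles the case of a single cell. Otherwise it remains to prove $Q[u]\le C\int_{3I}u^2$ for $u\in\mathcal U_I$.

Choose smooth cutoffs $0\le\zeta\le\eta\le1$ at scale $h$. Let $\eta$ vanish on $\bar I$ and equal one outside $2I$. Let $\zeta$ equal $\eta$ on $2I$ and have support in the interior of $3I$. Put

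$$N_k=h^k\|\zeta^kD^ku\|_{L_2(3I)}\quad(0\le k<m),\qquad N_m=h^m\|\eta^mD^mu\|_{L_2(\mathbb R^d)}.$$

Integration by parts gives $N_k^2\le CN_{k-1}(N_k+N_{k+1})$ for $1\le k<m$. By Young's inequality and induction, $N_k\le\epsilon N_m+C_\epsilon N_0$ for every $\epsilon>0$ and $k<m$.

The test function $g=\eta^{2m}u$ makes the right side of (A.1) zero. Leibniz's rule then gives

$$W[\eta^mu]+\lambda h^{-2m}N_m^2\le C\lambda h^{-2m}N_m\sum_{k<m}N_k.$$

Thus $N_k\le CN_0$ for all $k\le m$. Since $K[\eta^mu]\le Ch^{-2m}\sum_{k\le m}N_k^2$ and $\lambda\le h^{2m}$, we obtain $\mathcal E[\eta^mu]\le CN_0^2$. By (A.6), $Q[u]\le N_0^2+Q[\eta^mu]\le CN_0^2$, as required.

*Step 4: lower bound.* The patches split into $2^d$ families, each consisting of disjoint patches. One family has $\sum\alpha_U\ge2^{-d}A(\lambda)$. Discard its patches with $\alpha_U=0$, and choose $0<b_U<\alpha_U$ with

$$\sum b_U=\min\{\lambda R^2,\,2^{-d-1}A(\lambda)\}.$$

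By (3), some $f_U$ vanishing outside $U$ satisfies $Q[f_U]>b_U\nu[f_U]+\lambda K[f_U]$. Scale it so that $Q[f_U]=b_U$. Then $\nu[f_U]\le1$ and $\sum K[f_U]\le R^2$, so Lemma 3 gives

$$\mathcal R(R)\ge c\min\{\lambda R^2,A(\lambda)\}\qquad\text{for every }\lambda>0. \tag{A.8}$$

Let $\rho=\inf_\lambda\{\lambda R^2+A(\lambda)\}$. If $0<\rho<\infty$, the choice $\lambda=\rho/(2R^2)$ forces $A(\lambda)\ge\rho/2$, and so $\mathcal R(R)\ge c\rho/2$. If $\rho=\infty$, let $\lambda\to\infty$ in (A.8). □

### A.3 Proof of Theorem 2

Here $m\ge2$. We work in $D=[-2,2]^d$ with $R=1$; a dilation and translation move the example to the unit cube. Write points as $(x,t)$ with $x\in\mathbb R^{d-1}$. The parameters are chosen in the following order: a large $M=M(m,d)$, an arbitrary $L\ge1$, an integer $T$, a small $h$, a large $G$, and a small variance for the anchors defined below.

*The design.* Divide $[0,1]^{d-1}$ into $n=h^{1-d}$ grid cubes, and call their centers *sites*. Put

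$$\theta=h^{2m-d},\qquad \delta^2=\frac{\theta}{Mn}=\frac{h^{2m-1}}{M},\qquad v=\frac{n\delta^2}{LT}.$$

At each site $x$ place a *pair* of design points $(x,\pm\delta)$, each with variance $v$. The other design points form the set $P$ of *anchors*. It consists of $D\cap(h\mathbb Z^{d-1}\times\{0\})$ and a fixed finite subset of $D\cap\{t>1\}$ that determines polynomials of degree less than $m$. Define the loss by

$$Q[f]=\theta^{-1}\sum_{x,\pm}f(x,\pm\delta)^2+L|f|_*^2+G\sum_{p\in P}f(p)^2,\qquad |f|_*^2=\frac1n\sum_x\frac{f(x,h)^2}{h^2}.$$

*Two estimates.* Let $\mathcal F=\{f:f=0\text{ on }P,\ K[f]\le1\}$. It lies in a ball of $H^m(D)$ that does not depend on $h$. The traces $\partial_tf(\cdot,0)$ therefore lie in a fixed compact subset of $L_2([0,1]^{d-1})$. Let $s_f(x)$ be the mean of this trace over the grid cube of site $x$. We claim that, uniformly over $f\in\mathcal F$ and $t\in\{\pm\delta,h\}$, as $h\to0$,

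$$\sum_xf(x,0)^2\le C\theta,\qquad \frac1n\sum_x\Big\{\frac{f(x,t)-f(x,0)}{t}-s_f(x)\Big\}^2\to0. \tag{A.9}$$

Let $D_x$ be the cube of side $2mh$ centered at $(x,0)$, and put $K_x=K_{D_x}[f]$. These cubes have bounded overlap. On $D_x$ write $f=p+r$, where $p$ is a polynomial of degree less than $m$ and $\int_{D_x}|D^kr|^2\le Ch^{2m-2k}K_x$ for $k\le m$. The embedding $H^m\subset C^{1/2}$ gives

$$\sup_{D_x}r^2\le C\theta K_x,\qquad |r(x,t)-r(x,0)|^2\le C\theta K_x|t|/h.$$

The cube contains a tensor grid of $m^{d-1}$ anchors, at which $p=-r$. Hence $p(x,0)^2\le C\theta K_x$, which proves the first claim.

Let $\ell_x$ be the functional in braces in (A.9). The last display and the trace inequality give $\ell_x(r)^2\le C\theta K_x/(\delta h)$. Since $\ell_x$ annihilates affine functions,

$$\ell_x(p)^2\le Ch^2\sup_{D_x}|D^2p|^2\le Ch^{2-d}\Big(\int_{D_x}|D^2f|^2+K_x\Big).$$

The average in (A.9) is thus at most $C(M^{1/2}h^{m-3/2}+h)$, which proves the second claim.

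We have $\theta/(nh^2)=h^{2m-3}\to0$. So (A.9) shows that $f(x,h)/h$ is uniformly close to $s_f(x)$ in mean square. For small $h$, there is consequently a constant $C_2=C_2(m,d)$ with

$$\theta^{-1}\sum_{x,\pm}f(x,\pm\delta)^2\le C_2,\qquad |f|_*^2\le C_2,\qquad f\in\mathcal F. \tag{A.10}$$

*The minimax risk is bounded.* By compactness, divide $[0,1]^{d-1}$ into $T$ equal subcubes so that averaging over them changes each trace by at most $1/L$ in squared norm. Take the $h$-grid to refine this partition.

Suppose first that $\mu\in\mathcal F$. Estimate it by zero at the pairs and anchors. At $(x,h)$, use $h$ times the average, over the subcube containing $x$, of the observed difference quotients across the pairs. Each average has variance $Tv/(2n\delta^2)=1/(2L)$. By (A.9), the squared bias in $|\cdot|_*$ is at most $C/L$ for small $h$. With (A.10), the risk is at most $C$.

For general $\mu$, subtract the minimum-$K$ interpolant of the anchor observations, apply this estimator, and add the interpolant back. With noiseless anchors, the residual function lies in $\mathcal F$. Anchor noise adds a term proportional to the anchor variance, which is chosen last. Hence $\mathcal R(1)\le C$.

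*Every spline has large risk.* Rescale the weights so that $\lambda=1$. We may assume that the maximal risk is at most $L$. The variance is then at most $L$, so for data $y$ vanishing at the anchors,

$$Q[Sy]\le(L/v)\sum_jy_j^2. \tag{A.11}$$

For each site choose a bump $\phi_x$ that equals one on its pair, vanishes at all other design points, and has $K[\phi_x]=C_3/\theta$. Call the pair *heavy* if one of its weights is at least $4C_3/\theta$. By (A.2), $S\phi_x\ge1/2$ at that point, so the fit there has variance at least $v/8$. The number $k$ of heavy pairs therefore satisfies $k\le8L\theta/v=8L^2TM$.

Let $g$ be a fixed smooth, compactly supported function that equals $t$ near $[0,1]^{d-1}\times\{0\}$ and vanishes for $t=0$ and for $t\ge1$. Then $g=0$ on $P$ and $|g|_*=1$. Split its data vector as $y'+y''$, where $y'$ is the part on the heavy pairs. By (A.11), for small $h$,

$$|Sy'|_*^2\le2k\delta^2/v=2kLT/n\le1/16.$$

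By (A.2), $K[Sy'']\le8C_3n\delta^2/\theta=8C_3/M$. Subtracting fixed bumps at the anchors and using (A.10), we have for every $f\in\mathcal W$

$$|f|_*\le(C_2K[f])^{1/2}+C_h\max_P|f|,$$

where $C_h$ does not depend on $G$ or on the weights. By (A.11), $\max_P|Sy''|\to0$ as $G\to\infty$, uniformly over the weights under consideration. Taking $M\ge512C_2C_3$ and $G$ large gives $|Sy''|_*\le1/4$.

Thus $|Sg-g|_*\ge1/2$. The squared bias at $\mu=g/K[g]^{1/2}$ is at least $cL$. Since $L$ is arbitrary, the theorem follows. □

### A.4 Proof of Corollary 1

If $a_I<\infty$, then (A.4) with $\tau=\nu$ reads

$$h\sup_If^2\le C\{a_I\nu_I[f]+h^{2m}K_I[f]\}. \tag{A.12}$$

Summing gives $Q[f]\le C\mathcal E[f]$ for the stated weights and $\lambda=h^{2m}$. Also $\Gamma_Q(I)\le\lambda$. These are the only properties used in the bias bound and in Step 2 of Appendix A.2, so the upper bound follows.

For the lower bound, let $p_I$ be the polynomial of Lemma 2 for $\tau=\nu$. Multiply it by a rescaled fixed bump, supported inside $I$ and with values in $[0,1]$. The product $f_I$ satisfies

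$$Q[f_I]\asymp h^{2m-1},\qquad K[f_I]\le C/h,\qquad \nu[f_I]\le h^{2m-1}/a_I.$$

Scaling these functions as in Step 4 gives $\mathcal R(R)\ge c\min\{R^2h^{2m},\sum_Ia_I\}$. For $h=1$ we may use $p_I$ itself, which has $K[p_I]=0$, to get $\mathcal R(R)\ge ca_{[0,1]}$.

Let $\rho$ be the minimum in the corollary. If $R^2\le\rho/2$, then $a_{[0,1]}\ge\rho/2$. Otherwise take the largest admissible $h$ with $R^2h^{2m}\le\rho/2$. Then $R^2h^{2m}\ge4^{-m}\rho/2$ and $\sum_Ia_I\ge\rho/2$. In both cases $\mathcal R(R)\ge c\rho$. □

### A.5 Proof of Theorem 3

(a) The sets $\Lambda_k$ are nonempty, and they increase with $k$ because $\bar\alpha\le A$. Fix $0\le R\le\bar R$ and a $\lambda$ at which the expression defining $\mathcal R^*(R)$ has a finite value $\rho$. Let $k$ be the first index with $r_k\ge16(r_0+\rho)$. Since $\log x\le\sqrt x$,

$$\bar\alpha\log(r_k/r_0)\le\bar\alpha\log_+(\bar\alpha/r_0)+(\bar\alpha r_k)^{1/2}\le5r_k/16.$$

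Hence $\lambda\in\Lambda_k$, and $\lambda_lR^2\le\lambda R^2+r_0\le r_l$ for all $l\ge k$.

By (A.2) and (A.6), the norm $Q[S\varepsilon]^{1/2}$ at $\lambda_l$ is Lipschitz in the standardized errors, with constant $\{B\bar\alpha(\lambda_l)\}^{1/2}$. We also have $l\bar\alpha(\lambda_l)\le r_l$. Gaussian concentration and the bounds of Appendix A.2 give, for large $B'$,

$$P\{Q[\hat\mu_{\lambda_l}-\mu]>B'r_l\}\le e^{-l},\qquad l\ge k.$$

Let $T\ge k$ be the first index such that none of these events occurs for $l\ge T$. Then $\hat k\le T$, and the triangle inequality gives $Q[\hat\mu^*-\mu]\le9B'r_T$. Finally,

$$Er_T\le r_k+\sum_{l\ge k}r_{l+1}e^{-l}\le C(r_0+\rho).$$

For $\mu=0$, take $R=0$ and a $\lambda$ with $A(\lambda)<r_0$, so that $\rho\le r_0$.

(b) Put $\rho=\mathcal R^*(R)$ and $\lambda=\rho/(2R^2)$. If $A(\lambda)\ge\rho/(128L)$, use (A.8). Otherwise $\bar\alpha<\rho/(128L)$ and $\bar\alpha\log(\bar\alpha/r_0)\ge\rho/4$.

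By (3), there is $f$ with $\rho/8=Q[f]>\bar\alpha\,\nu[f]/2+\lambda K[f]$. Thus $K[f]\le R^2$ and $\nu[f]\le\log(\bar\alpha/r_0)$. On the event $F=\{Q[\tilde\mu-f]\le\rho/32\}$ we have $Q[\tilde\mu]\ge\rho/32$, so $P_0(F)\le32Lr_0/\rho$. The likelihood ratio of $P_f$ to $P_0$ has second moment $e^{\nu[f]}$. By the Cauchy–Schwarz inequality,

$$P_f(F)^2\le e^{\nu[f]}P_0(F)\le32L\bar\alpha/\rho\le1/4.$$

The risk at $f$ is therefore at least $\rho/64$. □

### A.6 Proof of Theorem 4 and Corollary 2

*Upper bound.* Write $\mathcal R=\mathcal R(R)$. Let $h=1/n$ be the minimizer in Corollary 1, and let $A=\sum_Ia_I$ at that scale. Then $R^2h^4+A\le C\mathcal R$. Each cell has at least two design points, so $n\le J$. For any admissible cell length $H$, let $\bar a(H)$ be the largest $a_I$ at scale $H$.

For inverse-variance weights, $\mathcal E=\nu+\lambda K$. By (A.2) and (A.12) at scale $H$, the squared bias is at most $CR^2\{\bar a(H)\lambda+H^4\}$. By (A.12) at scale $h$ and Lemma 1 applied to all the errors, the variance at each point of a cell $I$ is at most $C(a_I+h^4/\lambda)/h$. The integrated variance is thus at most $C(A+h^3/\lambda)$. Optimizing over $\lambda$ bounds the maximal risk by

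$$C\big[\mathcal R+R^2H^4+\{n\,\bar a(H)\,\mathcal R\}^{1/2}\big]. \tag{A.13}$$

The cell counts at scale $h$ differ by at most one, so $\bar a(h)\le C\kappa A/n$. Taking $H=h$ gives the bound $C\kappa^{1/2}\mathcal R$.

Next take $H=1/\lceil n^{8/9}\rceil$ and $x=H/h\asymp n^{1/9}$. If $x<8$, then $n$ is bounded, and (A.13) with $H=h$ and $\bar a(h)\le A$ suffices. Let $x\ge8$. Fewer than $x/4$ of the $h$-cells have $a_I>4A/x$. Thus at least half of any $H$-cell $I'$ is covered by whole $h$-cells with $a_I\le4A/x$. Applying (A.12) on those cells to a monic linear $p$ gives $\nu_{I'}[p]\ge cxH^3/A$. Hence $\bar a(H)\le CA/x$, and (A.13) is at most

$$C\mathcal R\{x^4+(n/x)^{1/2}\}\le CJ^{4/9}\mathcal R.$$

*Lower bounds.* Let $J=nb$, and divide $[0,1]$ into $n$ equal blocks of $b$ design points. Let $s\ge2$ be an integer. Give variance $v''$ to the first $s$ blocks, variance $v'$ to the later even blocks, and variance one to the rest. Take

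$$(v',v'')=(s^4,s^8)\ \text{ for (b)},\qquad (v',v'')=(s^{12},s^{12})\ \text{ for (c)}.$$

Assume $sv''\le n$, and put $R^2=n^4/b$.

Apply Corollary 1 with $h=1/\lfloor n/8\rfloor$. A cell that misses the first $s$ blocks contains two whole odd blocks, so it has $a_I\le C/J$. The other cells, at most $s$ in number, have $a_I\le Cv''/J$. Hence $\mathcal R(R)\le C/b$.

Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Let $\mu$ be a multiple of $\psi(nz/s)$ with $K[\mu]=R^2$. With $\|\cdot\|$ the norm of $L_2[0,1]$,

$$\|\mu\|^2\asymp s^4/b,\qquad \|\mu^{(4)}\|\asymp(n/s)^4\|\mu\|,\qquad \sum_j\mu(z_j)^2\le CJ\|\mu\|^2.$$

For each even block $k>s$, put $g_k(z)=\psi(nz-k+1)$, so that $\sum_jg_k(z_j)^2\ge b/3$. Since $v''\le n\le CJ\|\mu\|^2$, with probability at least $1/2$,

$$\Big|\sum_j\varepsilon_j\mu(z_j)\Big|\le CJ\|\mu\|^2,\qquad \sum_k\Big\{\sum_j\varepsilon_jg_k(z_j)\Big\}^2\ge cJv'. \tag{A.14}$$

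We show that on this event every spline $\hat\mu$ in the relevant family has $\|\hat\mu-\mu\|^2\ge cs^4/b$. The argument holds simultaneously for all penalties and all admissible weights, so it covers data-dependent choices.

Let $w'$ and $w''$ be the weights of the groups with variances $v'$ and $v''$. The spline is cubic between knots, so on each block

$$\sum_{z_j\in\text{block}}\hat\mu(z_j)^2\le CJ\int_{\text{block}}\hat\mu^2. \tag{A.15}$$

For smooth, compactly supported $g$, equation (A.1) becomes

$$\lambda\int\hat\mu\,g^{(4)}=\sum_jw_j\{\hat\beta_j-\hat\mu(z_j)\}g(z_j). \tag{A.16}$$

We may assume $\|\hat\mu-\mu\|\le c_0\|\mu\|$ for a small constant $c_0$, since otherwise the claim holds. Take $g=\mu$ in (A.16). The left side is at least $\lambda K[\mu]/2\ge c\lambda(n/s)^4\|\mu\|^2$. By (A.14) and (A.15), the right side is at most $Cw''J\|\mu\|^2$. Therefore $w''>0$ and

$$\lambda n^4/(w''J)\le Cs^4.$$

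Now take $g=g_k$. Since $\mu=0$ on block $k$, (A.15) and (A.16) give

$$\Big\{\sum_j\varepsilon_jg_k(z_j)\Big\}^2\le\frac{CJ^2}{n}\Big(1+\frac{\lambda n^4}{w'J}\Big)^2\int_{\text{block }k}\hat\mu^2.$$

Summing over $k$ and using (A.14),

$$\|\hat\mu-\mu\|^2\ge\frac{cv'}{b}\Big(1+\frac{\lambda n^4}{w'J}\Big)^{-2}.$$

In (b), $w'=s^4w''$ and $v'=s^4$. In (c), $w'=w''$ and $v'=s^{12}$. In both cases the right side is at least $cs^4/b$, so the maximal risk is at least $cs^4\mathcal R(R)$.

For the theorem, take $b=1$, with $s=\lfloor\min(\kappa^{1/8},J^{1/9})\rfloor$ in (b) and $s=\lfloor\min(\kappa^{1/12},J^{1/13})\rfloor$ in (c). If $s=1$ the claims are trivial, because every maximal risk is at least $\mathcal R(R)$. For Corollary 2, use the pattern of (c) with $b=n^4$ and $s=\lfloor n^{1/13}\rfloor$. Then $R=1$, $1/b=J^{-4/5}$ and $s^4/b\asymp J^{-48/65}$. □

## References

Adams, R. A. and J. J. F. Fournier (2003). *Sobolev Spaces* (Second ed.). Academic Press.

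Antoniadis, A., M. Pensky, and T. Sapatinas (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM: Probability and Statistics 18*, 1–41.

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I 296*, 1021–1024.

Birman, M. S. and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik 2*, 295–317.

Brenner, S. C. and L. R. Scott (2008). *The Mathematical Theory of Finite Element Methods* (Third ed.). Springer.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics 24*, 2524–2535.

Cycon, H. L., R. G. Froese, W. Kirsch, and B. Simon (1987). *Schrödinger Operators*. Springer.

Efromovich, S. and M. Pinsker (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statistica Sinica 6*, 925–942.

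Hwang, Y., E. R. Lee, D. Cho, and Q. Zhang (n.d.). A simple spline-based multilevel modeling approach for complex data. Manuscript.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *The Annals of Statistics 46*, 1603–1629.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications 35*, 454–466.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *The Annals of Statistics 10*, 937–942.

Ma, C., R. Pathak, and M. J. Wainwright (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *The Annals of Statistics 51*, 738–761.

Pathak, R., C. Ma, and M. J. Wainwright (2022). A new similarity measure for covariate shift with applications to nonparametric regression. In *Proceedings of the 39th International Conference on Machine Learning*.

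Pathak, R., M. J. Wainwright, and L. Xiao (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *The Annals of Statistics 52*.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *The Annals of Statistics 12*, 898–916.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *The Annals of Statistics 13*, 970–983.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.
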